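# SHARP SPARSITY THRESHOLDS FOR THE REPRESENTATION OF EDGE EXCHANGEABLE NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crane and Dempsey showed that an edge exchangeable network with finite interactions has conditionally i.i.d. interactions, apart from vertices that appear once. Sampling from datasets with large interactions leads in the limit to infinite interactions, for which this conclusion is false. We characterize the edge exchangeable networks in the larger class and show that their representation is governed by the number $u_n$ of vertices distinguished by $n$ interactions. In general, each vertex is anchored at finitely many interactions. If $u_n=o(n^{d+1})$, anchors of length $d$ suffice. If $u_n=o(n)$, the original de Finetti representation holds, even when exchangeability is weakened to invariance under subsequences. If $u_n=e^{o(n)}$, the representation is noise-free, and we determine when two models of finite order have the same law. Each of these rates is sharp.

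## 1. Introduction

A representation theorem turns a symmetry assumption into a list of candidate models. For networks built from interactions, the relevant symmetry is edge exchangeability, and the list was given by Crane and Dempsey (2016, Theorems 4.2 and A.2). Apart from vertices that appear once, the interactions are conditionally independent and identically distributed (i.i.d.) on a countable population. This theorem and its extensions (Campbell et al., 2018; Crane and Dempsey, 2019) assume that every interaction is finite.

That assumption does not survive passage to the limit. If we sample mailing lists from ever larger databases in which the lists also grow, we obtain networks in which infinitely many individuals play the same role in one interaction. The de Finetti representation can then fail. Take an infinite Erdős–Rényi graph, and regard its nodes as interactions and its edges as individuals. The result is edge exchangeable, yet every individual appears exactly twice. This raises the following question.

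> *Which models does edge exchangeability allow when interactions may be infinite, and how sparse must a network be for the de Finetti representation to hold?*

We answer the first part with *anchored models*, in which each individual behaves in a conditionally i.i.d. way outside a finite tuple of interactions, its anchor. Our main results answer the second part in terms of the number $u_n$ of distinguishable vertices in the first $n$ interactions.

| Growth of $u_n$ | Representation | Theorem |
|---|---|---|
| arbitrary | anchored model | 4.2 |
| $e^{o(n)}$ | noise-free anchored model | 4.4(a) |
| $o(n^{d+1})$ | noise-free, with anchors of length at most $d$ | 4.4(b) |
| $o(n)$ | conditionally i.i.d. draws from a discrete distribution | 4.5 |

We also give a necessary and sufficient condition for anchors of length $d$ to suffice, and an identifiability theorem that covers all networks of polynomial growth. Sections 2–3 fix the setting, Sections 4–6 state the results and show that they are sharp, Section 7 discusses earlier work, and Section 8 contains the proofs.

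## 2. Interaction data

Write $\mathbb N_0=\{0,1,\ldots\}$ and $[n]=\{1,\ldots,n\}$.

**Definition 2.1** (Interaction data). An *interaction* on a countable population $\mathcal P$ is a bounded map $\mathcal P\to\mathbb N_0$ assigning each individual a *role*, where role $0$ means absence. It is *finite* if only finitely many individuals are present. Given a sequence of interactions, the *history* $x_v\in\mathbb N_0^{\mathbb N}$ of $v\in\mathcal P$ lists the successive roles of $v$.

Roles in $\{0,1\}$ describe arbitrary subsets of $\mathcal P$. A finite ordered multiset is obtained by letting the role of $v$ encode the set of positions that $v$ occupies. We always adjoin infinitely many *idle* individuals, whose history is $0$.

**2.1. Edge-labeled networks.** For a finite $w\subset\mathbb N$ and a *pattern* $p\in\mathbb N_0^w$, put
$$N_w(p)=\#\{v:x_v|_w=p\}\in\mathbb N_0\cup\{\infty\}.$$
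The finitely supported function $N_w$ records the interactions in $w$ without vertex labels. The *edge-labeled network* $\mathcal E$ is the family of all restrictions $\mathcal E|_w=N_w$, and $\mathcal E_n=\mathcal E|_{[n]}$. As in Crane and Dempsey (2016, Section 8), networks carry the $\sigma$-field generated by their finite restrictions.

Let $K$ be the closure of the set of histories in the product topology. It is compact, its projection $K|_w$ is the support of $N_w$, and $x\in K$ exactly when $x|_w\in K|_w$ for all $w$. Define
$$\operatorname{mult}(x)=\inf_w N_w(x|_w).$$
This is $0$ off $K$ and $\infty$ at nonisolated points of $K$. At an isolated point it counts the individuals with that history. Hence
$$N_w(p)=\sum_{x:\,x|_w=p}\operatorname{mult}(x).\tag{1}$$
A network is therefore determined by $K$ and the multiplicities of its isolated points. If all interactions are finite, every nonzero point of $K$ is isolated, and we recover the usual edge-labeled network.

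Conversely, any family of finitely supported functions $N_w$ that is consistent under summation and has $N_w(0)=\infty$ is a network. To choose a population for it measurably, take the lexicographically least point of $K$ in each cylinder that meets $K$, and list each resulting point $x$ exactly $\operatorname{mult}(x)$ times.

## 3. Network properties

The number of *distinguishable vertices* in $\mathcal E_n$ is
$$u(\mathcal E_n)=\#K|_{[n]}-1.$$
It is finite and at most the number of non-isolated vertices of $\mathcal E_n$. When interactions are subsets, it counts the nonempty cells inside their Venn diagram.

**Definition 3.1** (Growth). A random network $\mathcal Y$ has *growth below $n^r$* if
$$\liminf_{n\to\infty}u(\mathcal Y_n)/n^r=0\quad\text{almost surely (a.s.).}$$
It is *subexponential* if $\liminf_n n^{-1}\log(1+u(\mathcal Y_n))=0$ a.s.

Following Crane and Dempsey, we call an interaction a *blip* if no other interaction equals it. We compare histories by their upper Hamming distance
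$$\rho(x,y)=\limsup_{n\to\infty}n^{-1}\#\{i\le n:x(i)\ne y(i)\}.$$

## 4. Edge exchangeable network models

**Definition 4.1.** A random network is *edge exchangeable* if its law is invariant under permutations of the interactions. It is *contractable* if its law is invariant under passing to any fixed subsequence of the interactions.

Edge exchangeability implies contractability.

**4.1. Characterization of edge exchangeable networks.** Let $(\xi_J)$ be i.i.d. uniform variables on $[0,1]$, indexed by the finite sets $J\subset\mathbb N$, and write $\xi_i=\xi_{\{i\}}$. An *anchor* is a tuple $a=(a_1,\ldots,a_k)$ of distinct positive integers, with $k\ge0$. In set operations we identify it with its set of entries. Put
$$\xi^a=(\xi_{\{a_j:j\in L\}})_{L\subseteq[k]}.$$

A *scheme* $F$ consists of measurable functions $G_{k,m}$ and $F_{k,m}$, for $k\ge0$ and $m\ge1$, with values in $\mathbb N_0^k$ and $\mathbb N_0$ respectively. It generates an individual $(a,m)$ for each anchor $a$ and *label* $m$, with history
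$$x_{a,m}|_a=G_{k,m}(\xi^a),\qquad x_{a,m}(i)=F_{k,m}(\xi^{(a,i)})\quad(i\notin a),\tag{2}$$
where $k$ is the length of $a$. We require only that the resulting interactions be a.s. bounded. In particular, any $0$–$1$ valued functions are allowed. The law of the network is denoted by $\epsilon_F$.

A scheme is called

- of *order at most $d$* if all its functions with $k>d$ vanish;
- *noise-free* if each $F_{k,m}(\xi^{(a,i)})$ is a.s. a function of $(\xi^a,\xi_i)$;
- *pure* if it does not use $\xi_\emptyset$.

Fixing $\xi_\emptyset=t$ gives a pure scheme $F^t$ for almost every $t$. Schemes of order $0$ give exactly the mixtures of networks with i.i.d. interactions on a countable population.

**Theorem 4.2.** *A random network $\mathcal Y$ is edge exchangeable if and only if its law is*
$$\epsilon_F=\int_0^1\epsilon_{F^t}\,dt$$
*for some scheme $F$. The law of $\mathcal Y$ determines the distribution of $\epsilon_{F^t}$ for uniform $t$. If all interactions are a.s. finite, then $F$ can be taken of order at most $1$ with every $F_{1,m}=0$.*

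The last assertion is the known representation for finite interactions. Individuals with anchors of length one are then the vertices that appear once.

All the additional models arise from finite data. Fix a bound $r$ on the roles. From a network with finitely many interactions, all finite, sample $k$ interactions uniformly without replacement. Say that a sequence of such networks *converges* if the number of interactions tends to infinity and the samples converge in distribution for every $k$, with counts in the compact space $\mathbb N_0\cup\{\infty\}$.

**Proposition 4.3.** *The limits of convergent sequences are exactly the laws $\epsilon_F$ of pure schemes with roles at most $r$.*

**4.2. Sparsity thresholds.** Our main theorem shows that growth controls both the noise and the order.

**Theorem 4.4.** *Let $\mathcal Y$ be edge exchangeable.*

*(a) If $\mathcal Y$ is subexponential, then every scheme representing it is noise-free.*

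*(b) If $\mathcal Y$ has growth below $n^{d+1}$, where $d\in\mathbb N_0$, then it is represented by a noise-free scheme of order at most $d$.*

Thus, below quadratic growth, the whole network is generated by a mixing variable and one i.i.d. variable per interaction. By Sauer's (1972) lemma, part (b) applies whenever the roles are $0$ or $1$ and the histories have Vapnik–Chervonenkis dimension at most $d$.

Below linear growth we obtain a stronger conclusion under a weaker symmetry. For a distribution $f$ on interactions with population $\mathbb N$, let $\epsilon_f$ be the law of the network formed by i.i.d. draws from $f$.

**Theorem 4.5.** *Let $\mathcal Y$ be contractable. Almost surely,*
$$\#\{i\le n:i\text{ is a blip}\}\le u(\mathcal Y_n)\quad\text{for all }n.\tag{3}$$
*If $\mathcal Y$ has growth below $n$, then it is a.s. blip-free. If $\mathcal Y$ is a.s. blip-free, then its law is $\int\epsilon_f\,\phi(df)$ for a probability measure $\phi$ concentrated on discrete distributions $f$.*

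This contains Theorem 4.2 of Crane and Dempsey (2016), which assumes in addition that $\mathcal Y$ is edge exchangeable and has finite interactions.

**4.3. An exact criterion.** Slow growth is sufficient for low order but is not necessary, as Example 6.2 will show. An exact condition can be given in terms of finite samples.

A *$(d,M)$-assignment* attaches a list of $M$ patterns from $K|_{[n]}$ to each $b\subseteq[n]$ with $\#b\le d$. It *covers* $a\subseteq[n]$ if every pattern in $K|_a$ is the restriction of a pattern attached to a subset of $a$. Let $\kappa_{d,k,M}(\mathcal Y_n)$ be the largest fraction of the $k$-subsets of $[n]$ covered by one such assignment.

**Theorem 4.6.** *An edge exchangeable network $\mathcal Y$ has a scheme of order at most $d$ if and only if*
$$\sup_M\inf_{n\ge k}E\,\kappa_{d,k,M}(\mathcal Y_n)=1\quad\text{for every }k\ge1.$$

For $d=0$, this says that the interactions are conditionally i.i.d. on a countable population exactly when boundedly many vertices exhibit all the patterns of most small subsamples.

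## 5. Sharpness of the thresholds

We repeatedly use a consequence of de Finetti's theorem, which we call *recurrence*. In an exchangeable sequence with values in a separable metric space, a.s. every neighborhood of the first term contains infinitely many terms.

Let $L^0$ be the separable space of measurable maps $[0,1]\to\mathbb N_0$, modulo null sets, with metric $\operatorname{Leb}\{T\ne T'\}$. In a noise-free scheme, each individual $v=(a,m)$ has a *template* $T_v\in L^0$, determined by $\xi^a$, such that $x_v(i)=T_v(\xi_i)$ for $i\notin a$. The strong law of large numbers gives
$$\rho(x_v,x_{v'})=\operatorname{Leb}\{T_v\ne T_{v'}\}\quad\text{a.s.}\tag{4}$$

**5.1. The polynomial thresholds.** Fix $d\ge0$ and $0<q<1$. Independently for each $(d+1)$-set $a$, include with probability $q$ an individual whose history is $\mathbf 1_a$. Then
$$u(\mathcal Y_n)\sim q\binom n{d+1}\quad\text{a.s.}$$
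Each included $\mathbf 1_a$ is isolated in $K$, so it is a history in any representing scheme. By recurrence, a finitely supported history vanishes off its anchor. That anchor must contain $a$, and no scheme has order at most $d$.

Since $q$ is arbitrary, Theorem 4.4(b) is sharp for every $d$. The case $d=0$ also gives equality in (3).

**5.2. The exponential threshold.** Fix $0<c<1$, and call $i$ *active* if $\xi_i\le c$. Give individual $j$ role $2$ in interaction $j$, role $1$ in each active $i\ne j$ with $\xi_{\{i,j\}}\le1/2$, and role $0$ otherwise. Then $u(\mathcal Y_n)=2^{cn+o(n)}$. The history of $j$ is the only point of $K$ with role $2$ at $j$, and any two such histories are at $\rho$-distance $c/2$.

Suppose that a noise-free scheme represents this network. A role that occurs once must occur on the anchor. Apply recurrence to the template and the roles on the anchor, along a sequence of disjoint anchors. It yields two individuals with role $2$ in different interactions whose templates are less than $c/2$ apart. This contradicts (4). Theorem 4.4(a) therefore fails at arbitrarily small exponential rates.

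**5.3. The conventions of Section 2.** Theorem 4.2 fails if a single interaction may use infinitely many roles. A countable dense family of injective sequences in $\mathbb N^{\mathbb N}$ has permutation invariant restrictions, but recurrence forbids injective histories.

It also fails if networks are compared up to isomorphism of their whole populations, instead of by finite restrictions. Let $\chi$ be the Fraïssé limit of the finite complete graphs with proper edge colorings by $\mathbb N$; amalgamation uses fresh colors. By uniqueness of the limit, every permutation of the colors is induced by a permutation of the nodes.

Give the nodes i.i.d. uniform marks $U_s$. For each pair $\{s,t\}$, create an individual with role $2$ in interaction $\chi(s,t)$ and independent Bernoulli roles elsewhere, whose parameter is a Borel injective function of $\{U_s,U_t\}$. Each permutation of the interactions preserves the law of this family of histories, after reindexing the population.

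Suppose that a scheme could be coupled to have exactly these nonzero histories. The frequency of role $1$ in $x_{a,m}$ is a function of $\xi^a$. Hence the marks are the values $\psi(\xi^a)$ of countably many partial functions $\psi$, each with a fixed anchor length. The color joining distinct marks $\psi(\xi^a)$ and $\psi'(\xi^b)$ lies a.s. in $a\cup b$, because all other colors are equally likely.

Since the coloring is proper, $r$ distinct values of one $\psi$ with anchor length $k$ satisfy $\binom r2\le rk$. Each $\psi$ thus takes finitely many values. Listing them in increasing order, one function after another, enumerates the marks in a way that is unaffected by permuting the interactions. The color joining the first two distinct marks would be uniform on $\mathbb N$, which is impossible.

## 6. Identifiability of edge exchangeable models

Theorem 4.2 identifies the mixing distribution over laws. It remains to decide when two pure schemes have the same law.

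A *joining* realizes two i.i.d. uniform arrays $(\xi_J)_{J\ne\emptyset}$ and $(\xi'_J)_{J\ne\emptyset}$ from a third such array $\eta$, by measurable maps
$$(\xi_J,\xi'_J)=\theta_{\#J}(\eta^a)\quad\text{for every ordering }a\text{ of }J.$$
No variable $\eta_\emptyset$ is used. For noise-free schemes of order at most $1$, only the coupling of $\xi_1$ with $\xi'_1$ matters.

Drive two pure noise-free schemes of order at most $d$ by $\xi$ and $\xi'$, and express all templates as functions of $\eta_i$. Then (4) holds across the two populations. The *profile* of an individual is
$$\pi_v=(T_v,x_v|_{[d]})\in L^0\times\mathbb N_0^d.$$
Two families of profiles, idle individuals included, are *matched* if every open set contains equally many members of each.

**Theorem 6.1.** *Let $F,F'$ be pure noise-free schemes of order at most $d$. Suppose that $\epsilon_F$ is subexponential or has a.s. finite interactions. Then $\epsilon_F=\epsilon_{F'}$ if and only if their profile families are a.s. matched under some joining.*

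Together, Theorems 4.2, 4.4 and 6.1 give existence and uniqueness of the representation for every network of polynomial growth.

For $d=0$, the profiles are just the deterministic templates. If the interactions are also finite, the templates cannot accumulate at a nonzero function, by the reverse Fatou lemma. The theorem then says that $\epsilon_f$ determines $f$ up to renaming the non-idle individuals.

**Example 6.2.** With active interactions as in Section 5.2, let infinitely many individuals join each active interaction independently with probability $q\in(0,1)$. This model has order $0$ and growth $2^{cn+o(n)}$. Every possible pattern has infinite count, so the law does not depend on $q$. But the non-idle templates lie at distance $cq$ from $0$, so different values of $q$ are never matched. The growth condition in Theorem 6.1 is therefore sharp.

## 7. Discussion of other approaches

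**7.1. Finite interactions.** Kingman's (1978) theorem on partitions was extended to feature allocations by Broderick et al. (2013), to networks and relational structures by Crane and Dempsey (2016, 2019), and to trait allocations by Campbell et al. (2018). See also Janson (2018).

The standard proof, going back to Aldous (1985), gives the vertices uniform labels and applies de Finetti's theorem to the labeled interactions. For an infinite interaction this produces a dense countable random set, which falls outside the usual framework of Borel spaces (Tsirelson, 2006). Section 5.1 shows that the conclusion fails along with the method.

**7.2. Exchangeable set systems.** With roles in $\{0,1\}$ and multiplicities ignored, our networks are exchangeable set systems that are consistent under restriction. Forman et al. (2018) represented those that are hierarchies, and Gerstenberg (2020) those that are interval hypergraphs. Their descriptions use tree or order structure and are more explicit than ours for these classes. Theorem 4.4 shows that, for hierarchies, the linear bound on the number of blocks already forces a representation with one i.i.d. variable per index.

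Gerstenberg (2022) deduced from Hoover's theorem a functional representation for general exchangeable data structures, including set systems. It expresses the finite restrictions through functions that must satisfy almost sure consistency relations. Formula (2) constructs the vertices themselves and has no such relations. Uniqueness of the mixing distribution and the correspondence with sampling limits follow principles found there and in Diaconis and Janson (2008).

**7.3. Sources of the arguments.** Theorem 4.4(a) is analogous to the fact that graphons with an excluded induced sub-bigraph are $0$–$1$ valued (Lovász and Szegedy, 2010). The use of negative indices in Lemma 8.2 comes from Aldous (1981), and the forest argument for (3) from Bondy (1972). The continuity estimate in Section 8.7 adapts the symmetrization of Vapnik and Chervonenkis (1971), the subadditivity argument of Steele (1978), and the reverse submartingale method described by Pollard (1984).

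## 8. Proof of main theorems

Besides de Finetti's theorem, we use two representation results.

- A sequence in a Borel space whose law is invariant under passing to subsequences is conditionally i.i.d. (Ryll-Nardzewski, 1957).
- Let $(Z_a)$ be an array in a Borel space, indexed by all anchors, whose law is invariant under permutations of $\mathbb N$. Then it has the law of $(h(\xi^a))$ for some measurable $h$ (Hoover, 1979; see Kallenberg, 2005, Chapter 7, or Gerstenberg, 2022, Theorem A).

### 8.1. Anchored families

An *anchored family* in $\mathcal Y$ is a collection of random points $x_{a,m}\in K$ whose joint law with $\mathcal Y$ is invariant when a permutation acts simultaneously on interactions and anchors. Labels may range over any countable set depending only on the anchor length, and we may replace $\mathcal Y$ by a copy with the same law.

The family is *dense* if it is a.s. dense in $K$. It has *order at most $d$* if $x_{a,m}=0$ for $\#a>d$. It is *reducible* if, a.s., for every $(a,m)$ and finite $w$ there is $(b,m')$ with
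$$b\subseteq a\cap w\qquad\text{and}\qquad x_{b,m'}|_w=x_{a,m}|_w.\tag{5}$$

**Lemma 8.1.** *Let $\mathcal Y$ be edge exchangeable. Suppose that for each $n$ we have patterns $x^n_{a,m}\in K|_{[n]}$, $a\subseteq[n]$, whose joint law with $\mathcal Y_n$ is invariant under permutations of $[n]$. Along a subsequence, the finite-dimensional distributions converge to those of an anchored family in $\mathcal Y$. In particular, $\mathcal Y$ has a dense anchored family.*

*Proof.* Fix $l$. Consider $\mathcal Y_l$ together with the patterns $x^n_{a,m}|_{[l]}$, for $a\subseteq[l]$ and finitely many labels. The law of $\mathcal Y_l$ does not depend on $n$, and each of its values leaves finitely many choices for the patterns. These laws on a countable set are therefore tight. A diagonal argument and Kolmogorov's extension theorem give a limit. Invariance and the conditions $x_{a,m}|_w\in K|_w$ pass to the limit.

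For the last assertion, use the patterns $p\in\mathbb N_0^k$ as labels for anchors of length $k$. Given $\mathcal Y_n$, choose each $x^n_{a,p}$ independently and uniformly among the elements of $K|_{[n]}$ that equal $p$ on $a$. If there are none, put $x^n_{a,p}=0$. In the limit, $x_{a,p}|_a=p$ whenever $p\in K|_a$, so the family is dense. ∎

**Lemma 8.2.** *If $\mathcal Y$ has a dense anchored family of order at most $d\le\infty$, then it has one that is also reducible.*

*Proof.* Transport the network and the family to the index set $\mathbb Z$. The restriction of the network to $\mathbb N$ has the law of $\mathcal Y$.

For each tuple $c$ of distinct integers and each $m$, take the restricted history $x_{c,m}|_{\mathbb N}$. Its new anchor $a$ consists of the positive entries of $c$. Its new label records $m$, the other entries, and their positions. This is a dense anchored family of order at most $d$.

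Fix $(c,m)$ and a finite $w\subset\mathbb N$. Put $c^0=c$. For $r\ge1$, obtain $c^r$ by replacing the entries outside $w$ with nonpositive integers not used before. The sequence $(x_{c^r,m}|_w)_{r\ge0}$ is exchangeable with values in a countable set. By recurrence, some term with $r\ge1$ equals the first. The new anchor of that term has entries $a\cap w$, which proves (5). ∎

**Lemma 8.3.** *If $\mathcal Y$ has a dense anchored family of order at most $d\le\infty$, then it has a scheme of order at most $d$.*

*Proof.* Take the family to be reducible. It has the correct closure, and we must correct the multiplicities without breaking the symmetry.

Let $x\ne0$ be isolated in $K$, and choose a finite $w$ such that $x$ is the only point of $K$ with pattern $x|_w$. By density, some member of the family equals $x$. Among these members, consider those with shortest anchors. By (5), each of their anchors lies in $w$, so there are finitely many such anchors.

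Select one of them using independent uniform priorities attached to all anchors, and then select the least label at that anchor whose history is $x$. Call the resulting pair the *carrier* of $x$. This rule does not depend on $w$ and commutes with permutations.

For $r\ge1$, put $y_{a,(m,r)}=x_{a,m}$ in either of the following cases:

- $x_{a,m}$ is nonisolated in $K$;
- $(a,m)$ is the carrier of $x_{a,m}$ and $r\le\operatorname{mult}(x_{a,m})$.

Otherwise put $y_{a,(m,r)}=0$. With the idle individuals adjoined, this anchored family has closure $K$ and the correct multiplicity at each isolated point. By (1), it induces $\mathcal Y$.

Renumber the labels by $m\ge1$. For $a=(a_1,\ldots,a_k)$, set
$$Z_a=\Big((y_{a,m}|_a)_m,\ \big(y_{(a_1,\ldots,a_{k-1}),m}(a_k)\big)_m\Big),$$
omitting the second component when $k=0$. This array is exchangeable. Hoover's theorem gives functions satisfying (2), and those with anchor length greater than $d$ can be taken to vanish. ∎

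### 8.2. Proof of Theorem 4.2

Every $\epsilon_F$ is edge exchangeable, since permuting the indices of $\xi$ permutes the interactions and renames the individuals. The converse follows from Lemmas 8.1 and 8.3.

For uniqueness, put $\mathcal G_w=\sigma(\xi_J:J\subseteq w)$. An event $A$ determined by $\mathcal Y|_w$ is invariant under permutations of $\xi$ that fix $w$ pointwise. Approximate $A$ by an event in $\mathcal G_{[n]}$, where $w\subseteq[n]$. Moving $[n]\setminus w$ outside $[n]$ gives an equally good approximation, conditionally independent of the first given $\mathcal G_w$. It follows that
$$\operatorname{pr}(A\mid\mathcal G_w)=\operatorname{pr}(A\mid\mathcal G_w)^2.$$
Thus $\mathcal Y|_w$ is $\mathcal G_w$-measurable up to null sets.

Given $\xi_\emptyset=t$, the restrictions to consecutive disjoint blocks of length $k$ are consequently i.i.d. Their empirical distribution converges a.s. to the $k$th marginal of $\epsilon_{F^t}$. Hence $\epsilon_{F^{\xi_\emptyset}}$ is a.s. a function of $\mathcal Y$, and that function does not depend on $F$.

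Finally, suppose that interactions are finite. Fix $(a,m)$ and $i$ with $a\setminus\{i\}\ne\emptyset$. Replacing the entries of $a\setminus\{i\}$ by disjoint fresh tuples gives an exchangeable sequence of roles of distinct individuals in interaction $i$. Only finitely many are nonzero, so recurrence gives $x_{a,m}(i)=0$ a.s. We may therefore set $F_{k,m}=0$ for $k\ge1$ and $G_{k,m}=0$ for $k\ge2$. ∎

### 8.3. Proof of Proposition 4.3

Addition is continuous on $\mathbb N_0\cup\{\infty\}$, so limiting samples are consistent and define an edge exchangeable network. Its restrictions to disjoint sets are independent, because sampling with and without replacement agree asymptotically. The empirical distributions in Section 8.2 thus have deterministic limits, and its law equals $\epsilon_{F^t}$ for almost every $t$.

Conversely, let $\mathcal Y$ come from a pure scheme, and let $h$ be a continuous function of a sample of size $k$. Restrictions to disjoint sets are independent by Section 8.2. Hence the average of $h(\mathcal Y|_a)$ over the anchors $a\subseteq[n]$ of length $k$ has variance $O(1/n)$. Along $n=j^2$, these averages converge a.s., simultaneously for all $k$ and a countable dense set of $h$.

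Fix such a realization. In $\mathcal Y_n$, replace each infinite count of a nonzero pattern by $n$. This changes a sampled count only from $\infty$ to a value at least $n$. By uniform continuity of $h$, the resulting finite networks converge to the law of $\mathcal Y$. ∎

### 8.4. Proof of Theorem 4.4

*Part (a).* Fix a representing scheme, a label $m$, and $a=(1,\ldots,k)$ with $k\ge1$. Let $P(\cdot\mid\xi^a,s)$ be the conditional law of $x_{a,m}(i)$ given $\xi^a$ and $\xi_i=s$, for $i\notin a$. Let $A(\xi^a)$ be the set of $s$ for which this law is not a point mass.

Put $w=\{k+1,\ldots,n\}$. Given $\mathcal G_w$ and $\xi^a$, the pattern $x_{a,m}|_w$ has the product law
$$\Pi=\bigotimes_{i\in w}P(\cdot\mid\xi^a,\xi_i).$$
Now let $b$ run through infinitely many disjoint anchors of length $k$ outside $w$. Given $\mathcal G_w$, the patterns $x_{b,m}|_w$ are i.i.d. with law $Q=E(\Pi\mid\mathcal G_w)$. Thus $K|_w$ a.s. contains the support of $Q$.

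For every pattern $p$, we have $E[\Pi(p);Q(p)=0]=0$. So the support of $Q$ a.s. contains that of $\Pi$, and
$$1+u(\mathcal Y_n)\ge\#K|_w\ge2^{\#\{i\in w:\ \xi_i\in A(\xi^a)\}}.$$
By the strong law,
$$\liminf_n n^{-1}\log(1+u(\mathcal Y_n))\ge\operatorname{Leb}(A(\xi^a))\log2.$$
The left side vanishes, so $A(\xi^a)$ is a.s. null. The scheme is noise-free.

*Part (b).* Take a dense reducible anchored family, using Lemmas 8.1 and 8.2. For a finite set $a$, put
$$L(a)=\{x_{b,m}|_a:\#b\le d,\ m\text{ arbitrary}\},$$
and call $a$ *bad* if $L(a)\ne K|_a$. By density and (5), every pattern in $K|_a$ is realized by a member anchored inside $a$. Hence sets of size at most $d$ are never bad. For each bad $a$, choose a member $y_a$, anchored inside $a$, with $y_a|_a\notin L(a)$.

Let $a,b\subseteq[n]$ be bad sets of size $k>d$. If $\#(a\cap b)\le d$, then (5) gives $y_a|_b\in L(b)$, whereas $y_b|_b\notin L(b)$. Therefore
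$$y_a|_{[n]}=y_b|_{[n]}\quad\Longrightarrow\quad\#(a\cap b)\ge d+1.$$
It follows that each pattern in $K|_{[n]}$ is chosen by at most $\binom k{d+1}\binom{n-d-1}{k-d-1}$ bad $k$-sets. The fraction $\beta_n$ of bad $k$-subsets of $[n]$ thus satisfies
$$\beta_n\le\binom k{d+1}^2\,\frac{1+u(\mathcal Y_n)}{\binom n{d+1}}.\tag{6}$$

By symmetry, $\beta_n$ is the conditional probability that $[k]$ is bad, given the events of the network and family that are invariant under permutations of $[n]$. It is therefore a bounded reverse martingale. It converges a.s., and its limit has mean $\operatorname{pr}([k]\text{ is bad})$. The growth assumption and (6) force this limit to be $0$.

Almost surely, then, no finite set is bad, and the members with anchors of length at most $d$ are dense. Lemma 8.3 gives a scheme of order at most $d$. It is noise-free by part (a). ∎

### 8.5. Proof of Theorem 4.5

Call interaction $j$ *determined* if there are a finite $b\not\ni j$ and a function $h$ such that $x(j)=h(x|_b)$ for all $x\in K$. We first show that, a.s., no determined interaction is a blip. Since $K|_b$ is finite, it suffices to consider countably many pairs $(b,h)$.

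By contractability and Kolmogorov's theorem, the restrictions of $\mathcal Y$ extend to a contractable system indexed by $\mathbb Q$. Fix $j,b,h$ and rationals $j=j_0<j_1<\cdots<j+1$. The indicators of the events
$$A_r=\{x(j_r)=h(x|_b)\text{ for all }x\in K\}$$
form a contractable sequence, which is therefore exchangeable. On $A_0$, some later $A_r$ occurs a.s. Thus $j$ is repeated in $\mathbb Q\cap(j,\infty)$.

The probability of a repetition in a given $n$-subset of $\mathbb Q\cap(j,\infty)$ depends only on $n$. Hence repetition in $\mathbb Q\cap(j,\infty)$ has the same probability as the smaller event of repetition in $\mathbb N\cap(j,\infty)$. The two events agree a.s., which proves the claim.

For each blip $j\le n$, we can now choose two patterns in $K|_{[n]}$ that differ exactly at $j$. Join them by an edge. The resulting graph is a forest, since a cycle would change some coordinate exactly once. It has $1+u(\mathcal Y_n)$ nodes, which proves (3).

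Give the classes of equal interactions i.i.d. uniform marks, and let $\zeta_i$ be the mark of interaction $i$. The pair $(\mathcal Y,\zeta)$ is contractable, so $\zeta$ is conditionally i.i.d. In particular, the blip indicators are exchangeable. Their limiting frequency has mean $\operatorname{pr}(1\text{ is a blip})$. If growth is below $n$, then (3) makes that frequency $0$, and $\mathcal Y$ is a.s. blip-free.

Suppose now that $\mathcal Y$ is blip-free. The directing measure of $\zeta$ is then discrete. Every class has a positive frequency, which is a.s. the same along any fixed subsequence. Rank the classes by decreasing frequency, breaking ties by their marks. Let $R_i$ be the rank of the class of $i$. Let $\mathcal Z$ be the network with one interaction from each class in rank order, padded with empty interactions if necessary.

Passing to a fixed subsequence a.s. changes neither $\mathcal Z$ nor the ranking. Thus $(\mathcal Z,R_i)_{i\ge1}$ is a contractable sequence. Given $\mathcal Z$ and the class frequencies $(q_r)$, the $R_i$ are therefore i.i.d. with law $(q_r)$. Choose interactions $s_1,s_2,\ldots$ inducing $\mathcal Z$, measurably as in Section 2.1. The conditional law of $\mathcal Y$ is $\epsilon_f$ with $f=\sum_rq_r\delta_{s_r}$. ∎

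### 8.6. Proof of Theorem 4.6

Suppose that $\mathcal Y$ has a scheme of order at most $d$. Its histories, together with $0$, form a dense anchored family. By Lemma 8.2, we may replace it by a reducible one. Every pattern in $K|_a$ is then realized by a member with an anchor of length at most $d$ inside $a$.

To each set $b$ with $\#b\le d$, attach the members whose anchors are orderings of $b$ and whose labels are at most $r$. With repetitions allowed, this is a $(d,d!\,r)$-assignment. Its expected covered fraction is the probability that it covers $[k]$. This probability does not depend on $n$, and it tends to $1$ as $r\to\infty$ because $K|_{[k]}$ is finite.

Conversely, for each $n$ and each $(k,M)$ with $k\le n$, independently choose an optimal assignment uniformly at random. For $\#a\le d$, let $x^n_{a,(k,M,j)}$ be the $j$th pattern attached to the set $a$. Set all remaining patterns to $0$.

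By symmetry, the assignment indexed by $(k,M)$ covers $[k]$ with probability $E\kappa_{d,k,M}(\mathcal Y_n)$. This event involves finitely many coordinates. In a limit supplied by Lemma 8.1, it therefore has probability at least $\inf_nE\kappa_{d,k,M}(\mathcal Y_n)$. Taking the supremum over $M$ shows that the limiting family is dense. Lemma 8.3 completes the proof. ∎

### 8.7. Proof of Theorem 6.1

Primes refer to the second scheme.

*Sufficiency.* Suppose that the profiles are matched. Fix $l\ge d$ and an individual $v$ of the first scheme anchored inside $[d]$. Let $c$ be the number of individuals of the first scheme with history $x_v$. By (4), they all have profile $\pi_v$. Every neighborhood of $\pi_v$ therefore contains at least $c$ profiles from the second scheme.

Call an individual of the second scheme *remote* if its anchor avoids $W=\{d+1,\ldots,l\}$. For a nonremote individual, repeatedly replace the anchor entries outside $[d]$ by fresh integers larger than $l$. The resulting profiles form an exchangeable sequence. By recurrence, every neighborhood of a nonremote profile contains infinitely many remote profiles. Hence the infimum $c^*$ of the number of remote profiles over neighborhoods of $\pi_v$ satisfies $c^*\ge c$.

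The remote profiles, $\pi_v$ and $c^*$ are measurable with respect to
$$\mathcal H=\sigma(\eta_J:J\cap W=\emptyset),$$
which is independent of $(\eta_i)_{i\in W}$. On $\{c^*\ge r\}$, choose $\mathcal H$-measurably $r$ remote individuals that agree with $v$ on $[d]$ and have templates within $\varepsilon$ of $T_v$. They all agree with $v$ on $[l]$ with conditional probability at least $1-rl\varepsilon$.

Letting $\varepsilon\downarrow0$, and then varying $r$ and $l$, gives $\operatorname{mult}'(x_v)\ge c$ a.s. By exchangeability this holds for every individual $v$. Summing over distinct histories and using (1), we obtain $N'_w\ge N_w$ for all $w$. The reverse inequality follows by symmetry.

*Necessity.* Suppose that $\epsilon_F=\epsilon_{F'}$. Couple $\xi$ and $\xi'$ to be conditionally independent given a common network $\mathcal Y$. The paired array is exchangeable, so Hoover's theorem represents it in terms of an array $\eta$.

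Condition on $\eta_\emptyset$. For almost every value, the two networks still agree a.s. Moreover, $\xi$ and $\xi'$ are each still i.i.d. uniform, because the conditional law of a finite block is the a.s. limit of the empirical law of disjoint blocks. Fixing such a value gives a joining under which $\mathcal Y=\mathcal Y'$ a.s.

We claim that, a.s., for every nonzero $x\in K$,
$$\sup\{\rho(x,y):y\in K,\ y|_{[l]}=x|_{[l]}\}\longrightarrow0\quad\text{as }l\to\infty.\tag{7}$$
For finite interactions this holds because $x$ is isolated.

In the subexponential case, let $\Delta_n$ count the sets $\{i\le n:x(i)\ne y(i)\}$ with $x,y\in K$. The logarithm of this count is stationary and subadditive over blocks of interactions, and
$$1\le\Delta_n\le\min\{2^n,(1+u(\mathcal Y_n))^2\}.$$
The subadditive ergodic theorem shows that $n^{-1}\log\Delta_n$ converges a.s., and the limit must be $0$.

Let $D_{l,n}$ be the largest fraction of $\{l+1,\ldots,l+n\}$ on which two points of $K$ that agree on $[l]$ can differ. Averaging over the deletion of one index shows that $D_{l,n}$ is a reverse submartingale in $n$. Its a.s. limit $D_l$ bounds the supremum in (7) and satisfies $ED_l\le ED_{l,l}$.

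Under a uniform permutation of $[2l]$, a given $s$-set avoids $[l]$ with probability at most $2^{-s}$. Exchangeability and a union bound give
$$\operatorname{pr}(D_{l,l}>\varepsilon)\le E\min\{1,\Delta_{2l}2^{-\varepsilon l}\}\longrightarrow0.$$
Hence $\inf_lD_l=0$ a.s. The supremum in (7) decreases with $l$, so (7) follows.

Finally, let $U$ be an open set of profiles. If it contains the idle profile, both families have infinitely many members in it. Otherwise, take any $r$ distinct individuals of the first scheme with profiles in $U$. Their histories are nonzero by (4).

Since $N_{[l]}=N'_{[l]}$, there are $r$ distinct individuals of the second scheme that agree with them on $[l]$. For large $l$, (4) and (7) place the profiles of these individuals in $U$. Interchanging the schemes shows that the families are matched. ∎
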